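# Maximal Multipliers and Global Optimality in Partly Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zlobec proved that a globally cooperative feasible point of a partly convex program is a global minimum exactly when a saddle-point condition holds. We give a short, self-contained proof of this theorem in its full generality. For each value of the frozen variable, we consider the nonnegative multipliers that keep the Lagrangian at or above the optimal value *on the feasible set only*, and choose one whose components have the largest sum. A single convex combination shows that this multiplier works at the required infeasible points as well. The proof uses no separation theorem, theorem of the alternative or induction. Under the same assumptions it also gives a formula for the multipliers that involves only feasible points.

**Mathematics Subject Classifications (2020).** 90C25, 90C26, 90C46.

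**Key words:** Partly convex program, global optimum, saddle point, cooperation, maximal multiplier.

## 1. Introduction

We study programs whose variable is split as $z=(x,\theta)\in R^n\times R^p$:

$$
(P)\qquad \operatorname{Min}\ f(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\leqslant 0,\quad i\in\mathcal P=\{1,\dots,m\}.
$$

Following Zlobec [11], we call $(P)$ a *partly convex program* (PCP) when the real-valued functions $f$ and $f^i$ are convex in $x$ for each fixed $\theta$. Such a program can have a disconnected feasible set and local minima that are not global. Nevertheless, the main result of [11], its Theorem 3.1, characterizes global optimality by a saddle-point condition with multipliers depending on $\theta$. It assumes that the tested point is "globally cooperative". The aim of this paper is a simpler proof of that result.

The proof in [11] separates two convex sets in the space of objective and constraint values. This produces multipliers for the objective and the constraints. A point at which several constraints are simultaneously strict then shows that the objective's multiplier is nonzero, so that one can divide by it. One may shorten the text by quoting Slater's theorem for each $\theta$ (see [7] or [5, Section 28]), but the same steps then reappear in the usual proof of that theorem.

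Separation can be avoided by elimination. Basu, Martin and Ryan [2] derive Slater's theorem by first extending Fourier–Motzkin elimination to semi-infinite linear systems. One can also remove the constraints one at a time, by induction through a chain of intermediate programs. For inductive proofs of related results, see [1] for Farkas' lemma and [3] for the minimax theorem.

Our proof has two steps. We choose a point with the largest coordinate sum in a compact set of multipliers, and we apply Jensen's inequality to one convex combination. All constraints are treated at once. The objective has coefficient one throughout, and no common Slater point is constructed. The only existence theorem used is that a linear function attains its maximum on a nonempty compact set.

The ingredients have precedents. Bounding multipliers by means of a strictly feasible point is classical; see [7, 8]. Moving an infeasible point towards a strictly feasible one is the device behind Zangwill's exact penalty [9] and Robinson's error bound [4]. Treating the multipliers as unknowns of a semi-infinite linear system is the viewpoint of [2]. The extremal choice resembles the proof of the Hahn–Banach theorem through minimal sublinear functionals; see [6]. For the general theory of parametric optimality conditions, see [10]. What appears to be new is the observation that the linear inequalities indexed by *feasible* points suffice, because each of their maximal solutions satisfies the remaining inequalities automatically.

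Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4, which the proof does not need, describes the multipliers that it produces.

## 2. Cooperation and the Lagrangian

Let

$$
F(\theta)=\{x: f^i(x,\theta)\leqslant 0,\ i\in\mathcal P\},\qquad \mathcal F=\{\theta: F(\theta)\neq\emptyset\}.
$$

For $\theta\in\mathcal F$, the constraints that vanish throughout $F(\theta)$ are indexed by

$$
\mathcal P^=(\theta)=\{i\in\mathcal P: f^i(x,\theta)=0\ \text{ for all } x\in F(\theta)\}.
$$

DEFINITION 2.1 ([11]). A feasible point $z^*=(x^*,\theta^*)$ is *globally cooperative* if $\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*)$ for all $\theta\in\mathcal F$.

In [11] the requirement is that the points $(x,\theta)$ with $x\in F(\theta)$ and $\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*)$ exhaust the feasible set. This is the same condition, since $F(\theta)\ne\emptyset$ for $\theta\in\mathcal F$.

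Fix a feasible point $z^*$, and number the constraints so that $\mathcal P\setminus\mathcal P^=(\theta^*)=\{1,\dots,c\}$. Global cooperation then says:

$$
\text{for each }\theta\in\mathcal F\text{ and each } i\leqslant c,\text{ some } x\in F(\theta)\text{ has } f^i(x,\theta)<0. \tag{2.1}
$$

The first $c$ constraints enter the Lagrangian, denoted $L_*^<$ in [11],

$$
L(z,u)=f(z)+\sum_{i=1}^c u_if^i(z),\qquad u\in R^c_+ .
$$

The others define the convex set

$$
F_*^=(\theta)=\{x: f^i(x,\theta)\leqslant 0,\ i\in\mathcal P^=(\theta^*)\}\supset F(\theta).
$$

Clearly

$$
L(z,u)\leqslant f(z)\quad\text{for feasible } z\text{ and } u\in R^c_+. \tag{2.2}
$$

We write $e_i$ for the $i$th unit vector of $R^c$. The case $c=0$ is allowed, with $R^0=\{0\}$ and empty sums equal to zero.

## 3. The Saddle-Point Characterization

THEOREM 3.1 (Zlobec [11]). *Let $z^*=(x^*,\theta^*)$ be a globally cooperative feasible point of a PCP. Then $z^*$ is a global minimum if, and only if, there is a function $\tilde u:\mathcal F\to R^c_+$ such that*

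$$
L(z^*,u)\leqslant L(z^*,\tilde u(\theta^*))\leqslant L(z,\tilde u(\theta)) \tag{3.1}
$$

*for all $u\in R^c_+$ and all $z=(x,\theta)$ with $\theta\in\mathcal F$ and $x\in F_*^=(\theta)$.*

*Proof.* (Necessity:) Let $z^*$ be a global minimum. Fix $\theta\in\mathcal F$, abbreviate

$$
h_i(x)=f^i(x,\theta),\qquad g_u(x)=L((x,\theta),u)-f(z^*),
$$

and put

$$
M(\theta)=\{u\in R^c_+ : g_u(x)\geqslant 0\ \text{ for all } x\in F(\theta)\}.
$$

This set contains $0$, by the optimality of $z^*$. It is closed, being an intersection of closed sets. It is bounded, because a point $x$ supplied by (2.1) gives $0\leqslant g_u(x)\leqslant g_0(x)+u_ih_i(x)$ with $h_i(x)<0$. Choose $\tilde u(\theta)\in M(\theta)$ with the largest sum of components, and write $g$ for the convex function $g_{\tilde u(\theta)}$.

We claim that $g(y)\geqslant0$ for every $y\in F_*^=(\theta)$. Let $\varepsilon>0$. For each $i\leqslant c$, the vector $\tilde u(\theta)+\varepsilon e_i$ lies outside $M(\theta)$, so there is $x^i\in F(\theta)$ with

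$$
0\leqslant g(x^i)<-\varepsilon h_i(x^i). \tag{3.2}
$$

In particular $h_i(x^i)<0$, and we may form the convex combination

$$
w=\frac1T\Big(y+\sum_{i=1}^c t_ix^i\Big),\qquad t_i=\frac{|h_i(y)|}{-h_i(x^i)},\qquad T=1+\sum_{i=1}^c t_i .
$$

It lies in the convex set $F_*^=(\theta)$. For $j\leqslant c$, convexity and the inequalities $h_j(x^i)\leqslant0$ give

$$
Th_j(w)\leqslant h_j(y)+t_jh_j(x^j)=h_j(y)-|h_j(y)|\leqslant 0 .
$$

Thus $w\in F(\theta)$, and by (3.2)

$$
0\leqslant Tg(w)\leqslant g(y)+\sum_{i=1}^c t_ig(x^i)\leqslant g(y)+\varepsilon\sum_{i=1}^c|h_i(y)| .
$$

Letting $\varepsilon\to0$ proves the claim.

We have shown that $f(z^*)\leqslant L(z,\tilde u(\theta))$ whenever $\theta\in\mathcal F$ and $x\in F_*^=(\theta)$. At $z=z^*$, this and (2.2) give $L(z^*,\tilde u(\theta^*))=f(z^*)$. Hence the right inequality in (3.1) holds, and the left one is (2.2).

(Sufficiency:) For a feasible $z=(x,\theta)$, use (3.1) with $u=0$ and then (2.2):

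$$
f(z^*)=L(z^*,0)\leqslant L(z,\tilde u(\theta))\leqslant f(z). \qquad\blacksquare
$$

*Remarks.* (i) In [11] it is also assumed that the functions are continuous, and that $x^*$ solves the convex program obtained by fixing $\theta=\theta^*$. Neither assumption was used. The second follows from either side of the equivalence.

(ii) The proof treats each $\theta$ separately, and sufficiency uses only feasible points. The same proof therefore gives the following variant. Let $\theta^*\in\Theta\subset\mathcal F$, and suppose that for every $\theta\in\Theta$ we have $\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*)$ and a set $X(\theta)$ with

$$
F(\theta)\subset X(\theta)\subset F_*^=(\theta).
$$

Then $z^*$ minimizes $f$ over the feasible points with $\theta\in\Theta$ if, and only if, some $\tilde u:\Theta\to R^c_+$ satisfies (3.1) for all $\theta\in\Theta$, $x\in X(\theta)$ and $u\in R_+^c$.

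Taking $\Theta=\mathcal F$ and $X(\theta)=\{x:f^i(x,\theta^*)=0,\ i\in\mathcal P^=(\theta^*)\}$, the displayed inclusions become the "global sandwich condition", and we recover [11, Theorem 4.4]. Taking for $\Theta$ a relative neighbourhood of $\theta^*$ in $\mathcal F$ gives the version for locally cooperative points in [11, Section 3, Remark (i)].

## 4. Maximal Multipliers

We keep the notation of the proof. Call $v\in M(\theta)$ *maximal* if no other element of $M(\theta)$ is componentwise at least $v$. Let

$$
\Lambda(\theta)=\{u\in R^c_+: g_u(x)\geqslant0\ \text{ for all } x\in F_*^=(\theta)\}.
$$

At a global minimum $z^*$, the proof of Theorem 3.1 shows that any selection $\tilde u(\theta)\in\Lambda(\theta)$, $\theta\in\mathcal F$, satisfies (3.1). The next result explains the role of cooperation in the construction and gives one such selection explicitly.

THEOREM 4.1. *Let $z^*$ be a global minimum of a PCP, and let $\theta\in\mathcal F$. Then $M(\theta)$ has a maximal element if, and only if, $\mathcal P^=(\theta)\subset\mathcal P^=(\theta^*)$. When this inclusion holds:*

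(a) *every maximal element of $M(\theta)$ belongs to $\Lambda(\theta)$;*

(b) *$M(\theta)=\{u\in R^c_+: u\leqslant v\text{ for some } v\in\Lambda(\theta)\}$;*

(c) *a maximal element is defined, for $k=1,\dots,c$ in turn, by*

$$
\tilde u_k(\theta)=\inf_{\substack{x\in F(\theta)\\ f^k(x,\theta)<0}}\ \frac{f(x,\theta)-f(z^*)+\sum_{i<k}\tilde u_i(\theta)f^i(x,\theta)}{-f^k(x,\theta)} . \tag{4.1}
$$

*Proof.* If the inclusion fails, then some $h_i$ with $i\leqslant c$ vanishes on $F(\theta)$. Thus $u\in M(\theta)$ implies $u+e_i\in M(\theta)$, and no element is maximal. If the inclusion holds, then $M(\theta)$ is nonempty and compact, as in Section 3, and an element with the largest sum is maximal.

(a) The proof of the claim in Section 3 used only that $\tilde u(\theta)\in M(\theta)$ and that $\tilde u(\theta)+\varepsilon e_i\notin M(\theta)$ for all $i$ and all $\varepsilon>0$. Every maximal element has these properties.

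(b) Since $h_i\leqslant0$ on $F(\theta)$,

$$
0\leqslant u\leqslant v\in M(\theta)\quad\text{implies}\quad u\in M(\theta). \tag{4.2}
$$

As $\Lambda(\theta)\subset M(\theta)$, this gives one inclusion. Conversely, given $u\in M(\theta)$, maximize the sum of components over the compact set $\{v\in M(\theta):v\geqslant u\}$. The maximizer is maximal in $M(\theta)$, so (a) applies.

(c) For $u\in M(\theta)$ and $s\geqslant0$, we have $u+se_k\in M(\theta)$ exactly when

$$
s\leqslant\inf\{-g_u(x)/h_k(x): x\in F(\theta),\ h_k(x)<0\}.
$$

This is the infimum of a nonempty set of nonnegative numbers. Hence (4.1) starts at $0$ and raises each component in turn as far as $M(\theta)$ allows. Suppose that $v\in M(\theta)$ satisfies $v\geqslant\tilde u(\theta)$ and $v_k>\tilde u_k(\theta)$ for some $k$. By (4.2), the vector

$$
(\tilde u_1(\theta),\dots,\tilde u_{k-1}(\theta),v_k,0,\dots,0)
$$

belongs to $M(\theta)$, contrary to the choice of $\tilde u_k(\theta)$. ∎

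We illustrate the construction on two programs from [11].

EXAMPLE 4.2. Example 3.2 of [11] is the program

$$
\operatorname{Min}\ (\theta+1)^3-x\quad\text{s.t.}\quad x\theta-1\leqslant0,\quad -x\leqslant0,\quad 1-\theta\leqslant 0,
$$

with $z^*=(1,1)$ and $f(z^*)=7$. Here $\mathcal F=[1,\infty)$, $F(\theta)=[0,1/\theta]$, and the first two constraints enter the Lagrangian. With $a=(\theta+1)^3-7\geqslant1$,

$$
g_u(x)=a-x+u_1(x\theta-1)-u_2x .
$$

Testing the two endpoints of $F(\theta)$ gives the rectangle

$$
M(\theta)=[0,a]\times[0,a\theta-1].
$$

Its only maximal element is $\tilde u(\theta)=(a,\,a\theta-1)$. For this choice $g_{\tilde u(\theta)}$ vanishes on the whole line $F_*^=(\theta)=R$, so (3.1) holds. In contrast, the nonmaximal element $u=0$ gives $g_0(x)=a-x$, which is negative for large $x$.

EXAMPLE 4.3. Example 3.5 of [11] is the program

$$
\operatorname{Min}\ x\quad\text{s.t.}\quad -x-\theta\leqslant0,\quad -x\theta\leqslant0,
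$$

with the globally cooperative minimum $z^*=(0,0)$. Here $\mathcal F=[0,\infty)$, $F(\theta)=[0,\infty)$, and only the first constraint enters the Lagrangian. Formula (4.1) gives

$$
\tilde u(\theta)=\inf_{\substack{x\geqslant0\\ x+\theta>0}}\ \frac{x}{x+\theta}=
\begin{cases}1,&\theta=0,\\ 0,&\theta>0.\end{cases}
$$

This is the discontinuous multiplier found in [11], obtained here from feasible points alone.
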